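# A Short Convergence Proof for Panier's Active Set Method in Nonsmooth Optimization

Claude

*Autonomous unpublished manuscript*

Panier's active set bundle method minimizes a convex function under linear inequality constraints. Her convergence theorem says that, if the initial feasible level set is compact and the constraints active at each iterate are linearly independent, every nondegenerate cluster point is stationary up to the prescribed tolerance. A short, self-contained proof is given for the same algorithm under the same assumptions. It rests on the remark that relaxing a constraint cannot shorten the search direction.

*Key words:* Nonsmooth optimization, bundle methods, active set strategies, nondegeneracy.

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be convex, $A$ an $m\times n$ matrix and $b\in\mathbb R^m$. We consider the problem

$$\text{(P)}\qquad \text{minimize } f(x)\quad\text{subject to } Ax\le b .$$

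Active set methods, which go back to Rosen [6], move within a face of the feasible set and use multiplier estimates to decide when to leave it. If faces are left too readily, the iterates may zigzag toward a nonoptimal point [7]. For smooth $f$, Byrd and Shultz [1] gave a relaxing rule that prevents this, and Forsgren and Murray [2] gave a fairly short convergence proof for active set methods of Newton type. For nonsmooth $f$, one can put the constraints into the direction finding subproblem, as Kiwiel does in [3]. Panier [5] kept the active set strategy, combining a rule of Byrd–Shultz type with the bundle method of Lemaréchal, Strodiot and Bihain [4].

Assume that the initial feasible level set is compact and that the constraints active at each iterate are linearly independent. The main result of [5], Theorem 5.9, is that every nondegenerate cluster point is then $l$-stationary, where $l>0$ is the tolerance of the method. The proof in [5] is the only one we know. It studies the limits and sign patterns of multiplier vectors, uses a technical lemma comparing the subproblems at two consecutive points, and refers to [4] for the bundle argument.

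Here the theorem is proved without the sign analysis and without the technical lemma, and the bundle argument is given in full. The idea is the following. Relaxing constraint $i$ adds the condition $\mu_i\ge0$ to a least norm problem whose solution had $\mu_i<0$. If the new direction is short, so was the old one, and between the two lies a short vector with $\mu_i=0$. Near a nondegenerate point no such vector exists. So an iteration that ends there with a short direction has relaxed nothing.

Several ingredients are borrowed. The plan of keeping many consecutive iterates near the cluster point and counting added constraints is that of [5], which credits its two basic properties to [1]. A convex combination is used to annihilate a multiplier in [5, Proposition 4.7], for exact multipliers at the limit point. What we add is its use on two successive subproblems, together with the monotonicity just described, and the shorter final argument that results. Proposition 5.1 is a form of the classical compactness argument for bundle methods (see [4, 8]). Proposition 4.1 and Theorem 5.2 are proved essentially as in [5].

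Section 2 fixes the notation and Section 3 recalls the algorithm. Section 4 studies the directions and multipliers. Convergence is proved in Section 5, and Section 6 compares the two proofs.

## 2. Notations and elementary facts

The rows of $A$ are written as vectors $a_1,\dots,a_m$, so that $A^t\mu=\sum_i\mu_ia_i$. The feasible set is $X$, and $F(x)=\{i\mid\langle a_i,x\rangle=b_i\}$ is the active set at $x\in X$. Note that $F(x)\subseteq F(x^*)$ for all $x\in X$ close enough to a given $x^*\in X$.

For a fixed $l>0$, the $l$-subdifferential is

$$\partial_lf(x)=\{h\mid f(z)\ge f(x)+\langle h,z-x\rangle-l\ \ \text{for all } z\in\mathbb R^n\}.$$

It is a convex set. Since $f$ is continuous, $\partial_lf$ has a closed graph and is bounded on bounded sets (take $z=x+h/|h|$).

A subgradient $g(y)$ is available at every $y$. The linearization error

$$p(x,y)=f(x)-f(y)-\langle g(y),x-y\rangle$$

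satisfies, by the subgradient inequality at $y$,

$$f(z)\ge f(x)+\langle g(y),z-x\rangle-p(x,y)\quad\text{for all } z. \tag{2.1}$$

## 3. Panier's method

### 3.1. Stationarity and nondegeneracy

An *$l$-multiplier vector* at $x\in X$ is a vector $\mu\in\mathbb R^m$, vanishing outside $F(x)$, such that $-A^t\mu\in\partial_lf(x)$. The point $x$ is called

- *$l$-critical* if it has an $l$-multiplier vector;
- *$l$-stationary* if it has a nonnegative one, which implies $f(x)\le\inf_Xf+l$;
- *nondegenerate* if each of its $l$-multiplier vectors has $\mu_i\ne0$ for all $i\in F(x)$.

The last condition says that no element of $\partial_lf(x)$ lies in the span of a proper subset of the active rows, that is, has zero projection on their null space. This is the condition of [5]. There it is stated only for $l$-critical points; we let it hold vacuously at all other points.

### 3.2. Description of the algorithm

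The parameters are positive numbers $l,c,\underline d,\alpha,\beta,m_1,m_2,m_3$ with $\beta<1$, $m_1<m_2$ and $m_2+m_3<1$. Only $\alpha$ changes during a run.

At iteration $k$ we have a point $x_k\in X$, trial points $y_0,\dots,y_k$ with subgradients $g_j=g(y_j)$, and a set $I'\subseteq F(x_k)$ of *relaxed* constraints. Put $I=F(x_k)\setminus I'$. The subproblem, in the variables $\lambda$ and $\mu$, is

$$\begin{aligned}
\text{minimize}\quad&\tfrac12|h+A^t\mu|^2,\qquad\text{where } h=\textstyle\sum_{j=0}^k\lambda_jg_j,\\
\text{subject to}\quad&\lambda\ge0,\quad \textstyle\sum_j\lambda_j=1,\quad \sum_j\lambda_jp(x_k,y_j)\le l,\\
&\mu_i\ge0\ \ (i\in I'),\qquad \mu_i=0\ \ (i\notin F(x_k)).
\end{aligned}\tag{3.1}$$

It is feasible because $x_k$ is one of the $y_j$. Given a solution and a Kuhn–Tucker multiplier $S\ge0$ of the constraint involving $l$, put

$$d=-(h+A^t\mu),\qquad v=-|d|^2-Sl .$$

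In [5] the free variables $\mu_i$, $i\in I$, are eliminated by a projection, and their optimal values are then recovered as the approximate multipliers. Thus (3.1) is formulas (3.3) and (3.8) of [5] taken together.

**Step 0.** Choose $x_0\in X$. Set $y_0=x_0$, $k=0$ and $I'=\emptyset$.

**Step 1 (direction).** Solve (3.1) to obtain $h,\mu,d,S,v$.

**Step 2 (relaxing rule).** Suppose that $\mu$ has a negative component and that one of the following holds:

- (R1) $|d|\le\alpha$;
- (R2) $|d|\le\underline d$, $I'=\emptyset$, and no constraint was added on arrival at the current point.

Then put in $I'$ an index minimizing $\mu_i$, replace $\alpha$ by $\beta\alpha$, and return to Step 1. Otherwise call the current quantities $h_k,\mu^k,d_k,S_k,v_k$, and stop if $d_k=0$.

**Step 3 (line search).** Let $t_k^1=\sup\{t\mid x_k+td_k\in X\}$. Let $t_k^2=c/|\min_i\mu_i^k|$ if $\mu^k$ has a negative component, and $t_k^2=\infty$ otherwise. Put $\theta_k=\min\{t_k^1,t_k^2\}$. For $t_k\in(0,\theta_k]$ and $y_{k+1}=x_k+t_kd_k$, consider the conditions

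$$f(y_{k+1})\le f(x_k)+m_1t_kv_k,\tag{3.2}$$

$$\langle g_{k+1},d_k\rangle\ge m_2v_k,\tag{3.3}$$

$$p(x_k,y_{k+1})\le m_3l.\tag{3.4}$$

The line search returns a *serious step*, satisfying (3.2) and (3.3), a *maximal step*, satisfying (3.2) and $t_k=\theta_k$, or a *null step*, satisfying (3.3) and (3.4).

**Step 4 (update).** After a serious or maximal step, set $x_{k+1}=y_{k+1}$ and $I'=\emptyset$. After a null step, set $x_{k+1}=x_k$ and keep $I'$. Increase $k$ by one and go to Step 1.

Serious and maximal steps will be called *moves*. An iteration is *blocked* if it adds a constraint, that is, if $F(x_{k+1})\not\subseteq F(x_k)$. A null step is never blocked, and a move with $t_k=t_k^1$ always is.

### 3.3. Standing assumptions

As in [5], we assume from now on that:

- $f$ is convex and $X$ is nonempty;
- the set $X_0=\{x\in X\mid f(x)\le f(x_0)\}$ is compact;
- for each $k$, the vectors $a_i$, $i\in F(x_k)$, are linearly independent;
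- the algorithm generates an infinite sequence. (If it stops, $\mu^k\ge0$ by (R1), so $x_k$ is $l$-stationary by Proposition 4.1(i) below.)

Since $v_k\le-|d_k|^2$, condition (3.2) shows that $f(x_k)$ is nonincreasing, that $x_k\in X_0$, and that

$$\sum_{\text{moves }k}t_k|d_k|^2<\infty.\tag{3.5}$$

We write $D$ for the diameter of $X_0$, and $L$ for a bound on the norms of the elements of $\partial_lf(x)$, $x\in X_0$.

## 4. Study of the directions and multipliers

### 4.1. The subproblem

**Proposition 4.1.** *Each solution of (3.1) computed at iteration $k$ has the following properties.*

(i) *$h\in\partial_lf(x_k)$, and $|\mu|$ is bounded by a constant independent of $k$.*

(ii) *$\langle a_i,d\rangle=0$ for $i\in I$, and $\langle a_i,d\rangle\le0$ for $i\in I'$.*

(iii) *$\langle g_j,d\rangle\le v+Sp(x_k,y_j)$ for $j=0,\dots,k$.*

**Proof.** Averaging (2.1) with the weights $\lambda_j$ gives $h\in\partial_lf(x_k)$. Since $\mu=0$ is allowed in (3.1), we have $|d|\le|h|\le L$, hence $|A^t\mu|\le2L$. The active rows are independent and there are finitely many active sets, so $\mu$ is bounded.

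The Kuhn–Tucker conditions with respect to $\mu$ give (ii) and $\langle A^t\mu,d\rangle=0$. Those with respect to $\lambda$ give $S\sum_j\lambda_jp(x_k,y_j)=Sl$ and a number $\gamma$ such that

$$\langle g_j,d\rangle-Sp(x_k,y_j)\le\gamma,\quad\text{with equality if }\lambda_j>0 .$$

Averaging, we find $\gamma=\langle h,d\rangle-Sl=-|d|^2-Sl=v$. $\square$

By (ii), an active constraint that has not been relaxed is still active at the next iterate.

### 4.2. Short directions near a nondegenerate point

Nondegeneracy enters only through the next result.

**Proposition 4.2.** *Let $x^*\in X$ be nondegenerate and not $l$-stationary, and put $F^*=F(x^*)$. There are $\xi\in(0,\underline d]$ and a neighborhood $U$ of $x^*$ with the following property. If $x_k\in U$, then $F(x_k)\subseteq F^*$. If moreover a solution of (3.1) computed at iteration $k$ has $|d|<\xi$, then:*

(i) *$F(x_k)=F^*$;*

(ii) *$\mu_i<-\xi$ for some $i$;*

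(iii) *no relaxation precedes this solution in iteration $k$.*

**Proof.** We claim that, for all small enough $\xi>0$, if $|x-x^*|<\xi$, $h\in\partial_lf(x)$ and $\mu$ vanishes outside $F^*$, then

$$|h+A^t\mu|<\xi\ \Longrightarrow\ \mu_i\ne0\text{ for all }i\in F^*,\ \text{ and }\ \mu_i<-\xi\text{ for some }i.\tag{4.1}$$

Otherwise, take a sequence of counterexamples with $\xi\to0$. Along a subsequence, $h\to h^*\in\partial_lf(x^*)$, hence $A^t\mu\to-h^*$, and one of two cases holds throughout.

- We have $\mu_i=0$ for a fixed $i\in F^*$. Then $-h^*$ lies in the span of the other active rows, contrary to nondegeneracy.
- We have $\mu_i\ge-\xi$ for all $i$. Replacing the negative components by zero does not change the limit of $A^t\mu$. So $-h^*$ lies in the cone generated by the active rows, which is closed, and $x^*$ is $l$-stationary, contrary to the hypothesis.

This proves the claim. Let $U$ be the open ball of radius $\xi$ around $x^*$, with $\xi\le\underline d$ so small that (4.1) holds and $F(x)\subseteq F^*$ on $U\cap X$. Since the vector $\mu$ in (3.1) vanishes outside $F(x_k)$, (4.1) gives (i) and (ii).

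For (iii), suppose that $(h,\mu)$ was computed just after relaxing $i$, and let $(\tilde h,\tilde\mu)$ be the preceding solution. Then $\tilde\mu_i<0\le\mu_i$. The relaxation only added the condition $\mu_i\ge0$ to (3.1), so

$$|\tilde h+A^t\tilde\mu|\le|h+A^t\mu|<\xi .$$

Every convex combination of the two pairs therefore satisfies the hypotheses of (4.1) at $x=x_k$. One of these combinations has its $i$th multiplier equal to zero, a contradiction. $\square$

## 5. Convergence

### 5.1. Unblocked iterations

**Proposition 5.1.** *For each $\varepsilon>0$, only finitely many unblocked iterations have $|d_k|\ge\varepsilon$.*

**Proof.** Suppose that these iterations form an infinite set $K$. We first check that (3.3) and (3.4) hold for all large $k\in K$. For null steps this is the definition. Along the moves in $K$, (3.5) gives $t_k\to0$ and $t_k|d_k|\to0$. These moves have $t_k<t_k^1$, and $t_k^2$ is bounded away from zero by Proposition 4.1(i). So they are eventually serious, which gives (3.3). They also satisfy $p(x_k,y_{k+1})\le2Lt_k|d_k|\to0$, which gives (3.4).

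By (2.1) and (3.4), $g_{k+1}\in\partial_lf(x_k)$ for large $k\in K$, so the pairs $(x_k,g_{k+1})$, $k\in K$, are bounded. We can thus choose large $j<k$ in $K$ with

$$|g_{k+1}-g_{j+1}|<(1-m_2)\varepsilon,\qquad L|x_k-x_j|\le(1-m_2-m_3)l .$$

Since $f(x_k)\le f(x_j)$ and $|g_{j+1}|\le L$,

$$p(x_k,y_{j+1})\le p(x_j,y_{j+1})+L|x_k-x_j|\le(1-m_2)l .$$

Proposition 4.1(iii), applied to the index $j+1\le k$, now yields

$$\langle g_{k+1},d_k\rangle<\langle g_{j+1},d_k\rangle+(1-m_2)|d_k|^2\le v_k+(1-m_2)\bigl(S_kl+|d_k|^2\bigr)=m_2v_k ,$$

contrary to (3.3). $\square$

### 5.2. The convergence theorems

**Theorem 5.2.** *Under the assumptions of Section 3.3, if only finitely many relaxations occur, every cluster point $x^*$ of $\{x_k\}$ is $l$-stationary.*

**Proof.** After the last relaxation, $\alpha$ is constant, and the set $I$ never loses an index and gains one at each blocked iteration. So only finitely many iterations are blocked, and $d_k\to0$ by Proposition 5.1. For large $k$, (R1) holds and nothing is relaxed, whence $\mu^k\ge0$. By Proposition 4.1(i), there is a subsequence along which $x_k\to x^*$, $h_k\to h^*\in\partial_lf(x^*)$ and $\mu^k\to\mu^*\ge0$. Then $\mu^*$ vanishes outside $F(x^*)$ and $h^*+A^t\mu^*=0$. $\square$

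**Theorem 5.3** (Panier [5, Theorem 5.9]). *Under the assumptions of Section 3.3, every nondegenerate cluster point $x^*$ of $\{x_k\}$ is $l$-stationary.*

**Proof.** Suppose that $x^*$ is not $l$-stationary, and take $F^*,\xi,U$ from Proposition 4.2. By Theorem 5.2 there are infinitely many relaxations, so $\alpha\to0$. At most $m$ relaxations can occur without a move, so there are infinitely many moves. Let $z_0,z_1,\dots$ be the successive distinct iterates; $x^*$ is one of their cluster points. The iterations at $z_r$ consist of finitely many null steps, possibly none, followed by the move to $z_{r+1}$.

By Proposition 5.1, we may restrict attention to $r$ so large that, at all iterations concerned,

$$\alpha<\xi,\qquad\text{and}\qquad |d_k|<\xi\ \text{ if iteration }k\text{ is unblocked.}\tag{5.1}$$

(a) *$U$ contains arbitrarily long runs of consecutive points $z_r$.* Consider a move from $x_k\in U$. If $|d_k|\ge\xi$, then $t_k\le D/\xi$. If $|d_k|<\xi$, then $t_k\le c/\xi$ by Proposition 4.2(ii) and Step 3. So along these moves, by (3.5),

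$$|x_{k+1}-x_k|^2=t_k\cdot t_k|d_k|^2\to0 .$$

Hence, if $z_r\to x^*$ along a subsequence, the same is true of $z_{r+1}$, then of $z_{r+2}$, and so on.

(b) *If $z_r,z_{r+1},z_{r+2}\in U$, the move from $z_r$ is blocked.* Otherwise all iterations at $z_r$ are unblocked. By (5.1) and Proposition 4.2(i) and (iii), $F(z_r)=F^*$ and nothing is relaxed at $z_r$. Therefore

$$F(z_{r+1})=F^*\supseteq F(z_{r+2}),$$

and the first iteration $k$ at $z_{r+1}$ is unblocked too. Thus $|d_k|<\xi\le\underline d$. By Proposition 4.2(ii) and (iii), $\mu^k$ has a negative component and $I'$ is still empty. As no constraint was added on arrival at $z_{r+1}$, (R2) holds. Step 2 would then have relaxed a constraint instead of accepting $d_k$, a contradiction.

(c) *Conclusion.* By (a), choose $z_s,\dots,z_{s+m+3}\in U$, and let $s<r\le s+m+1$. By (b), the moves into and out of $z_r$ are both blocked.

The outgoing move adds an index of $F^*$, so $F(z_r)\ne F^*$. By Proposition 4.2(i), every direction computed at $z_r$ has $|d|\ge\xi$. By (5.1), there is then no null step at $z_r$, and (R1) fails there. The incoming move added a constraint, so (R2) fails as well. Hence nothing is relaxed at $z_r$, and

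$$F(z_r)\subsetneq F(z_{r+1}),\qquad r=s+1,\dots,s+m+1 .$$

A chain of subsets of $\{1,\dots,m\}$ cannot have $m+1$ strict inclusions. $\square$

## 6. Comparison with the original proof

The other convergence statements of [5] follow at once. Its Theorem 5.6 is our Theorem 5.2. Its Theorem 5.1, on infinitely many null steps at one point, is a special case, since such a run has finitely many relaxations. Its Lemma 5.7 says that every cluster point is $l$-critical. This is now a consequence of Theorem 5.3: a cluster point with no $l$-multiplier vector would be vacuously nondegenerate, hence $l$-stationary, which is absurd.

Proposition 4.2 takes the place of the multiplier analysis in Propositions 4.6–4.10 of [5]. Lemma 5.5 of [5], proved in an appendix, serves to show that the first direction at a new point is short when the last direction at the previous point was. Part (b) above needs no such comparison. The last direction of the new iteration is short because that iteration is unblocked, and by Proposition 4.2(iii) it is also the first. The alternative in Lemma 5.8 of [5], and the construction of subsequences based on it, are not needed either.
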